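# The Price of Packet Detection on the Binary-Input AWGN Channel at Low SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver that must decide whether a slot contains a packet supports fewer messages than a synchronous one. We bound this loss on the binary-input AWGN channel down to its constant term. The false alarm, missed detection and inclusive error targets $\epsilon_{\rm FA},\epsilon_{\rm MD},\epsilon_{\rm IE}$ are fixed, the packet energy $n/\sigma^2$ grows, and $n/(2\sigma^4)$ tends to a finite limit $\rho^2$. For $\epsilon_{\rm FA}\le 1/2$ and $\epsilon_{\rm MD}\le\epsilon_{\rm IE}/2$, the best code and receiver lose
$$\tfrac12\Big[\big(Q^{-1}(\epsilon_{\rm FA})+Q^{-1}(\epsilon_{\rm MD}/\epsilon_{\rm IE})\big)^2-\rho^2\Big]^+$$
nats, up to an explicit remainder. The remainder is below one bit for the targets studied by Obermüller et al., and for fixed $\epsilon_{\rm FA}$ it vanishes as $\epsilon_{\rm MD}/\epsilon_{\rm IE}\to0$. When this ratio exceeds an explicit threshold, we find the limiting loss exactly, and decoder-aided detection attains it. In the same regime, hybrid preamble and energy detection loses $(\frac12+o(1))\ln(n/\sigma^2)$ nats even with the best codebook.

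## I. Introduction

Devices that report only occasionally leave most time slots empty, so the receiver has to find a packet before it can decode it. A known preamble serves this purpose but carries no data. Joint detection and decoding (JDD) lets the payload contribute to detection. Its natural benchmark is synchronous transmission, where the receiver is told that a packet is present. We call the loss in $\ln M$ against this benchmark, where $M$ is the code size, the *price of detection*.

The asynchronous model goes back to [2]. Error exponents for its slotted version were studied in [3], the optimal receiver was found in [4], and decoder-aided detection (DAD) was proposed in [5]. Lancho, Östman and Durisi [6] gave finite-length bounds. Their converse contains a supremum over all input distributions, and they evaluate its detection constraints only for i.i.d. ensembles.

Obermüller, Clausius, Rübenacke and ten Brink [1] proved a converse on the blocklength, an achievability bound for DAD, and bounds for hybrid preamble and energy detection (HyPED). They observed that DAD soon comes close to the synchronous rate, and they asked for bounds on the optimal receiver and for a converse on the rate of DAD. Recently, Mulgund [7] proved that the regular simplex is the best equal-energy code under false alarm and inclusive error constraints, provided $n\ge M-1$. That theorem has no missed detection constraint, and the converse of [1] does not involve $M$. Neither says what the missed detection target costs in rate.

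We address the questions of [1] asymptotically, for fixed targets, in the low-SNR regime (1) below. Our contributions in this regime are the following.

- We prove a converse for all codes and receivers, including DAD, that involves all three targets (Theorem 1).
- We construct binary codes whose price stays bounded (Theorem 2). For $\epsilon_{\rm MD}<\epsilon_{\rm IE}$, the DAD bound of [1] gives a price of order at least $\sqrt n/\sigma$.
- The two bounds coincide when $\epsilon_{\rm MD}/\epsilon_{\rm IE}$ exceeds an explicit threshold. For the targets of [1], they differ by less than one bit per packet throughout the regime (Theorem 3).
- HyPED has an unbounded price with every codebook and preamble length, and we find its leading term (Theorem 4).

*Notation.* $N$ is a standard normal variable with density $\phi$, distribution function $\Phi$ and tail $Q=1-\Phi$. We write $\mathbb E[X;B]=\mathbb E[X\mathbf 1_B]$, $x^\pm=\max(\pm x,0)$ and $x\wedge y=\min(x,y)$. Euler's constant is $\gamma_{\rm E}$, and $E_1(w)=\int_w^\infty e^{-v}v^{-1}dv$. For $D\ge0$, let $\xi_D=e^{DN-D^2/2}$, so that $\mathbb E\xi_D=1$ and $\mathbb E[\xi_D\ln\xi_D]=D^2/2$. Constants $C$ do not depend on $n$ and may change from line to line.

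## II. Preliminaries

### A. System Model and Performance Metrics

We use the model of [1], with codewords $\mathbf x_1,\dots,\mathbf x_M\in\{\pm1\}^n$ and noise variance $\sigma^2$. Divide the output by $\sigma$, and put $\mathbf u_m=\mathbf x_m/\sqrt n$ and $\mu=\sqrt n/\sigma$. Let $\mathbf Z\sim\mathcal N(\mathbf 0,\mathbf I_n)$. An idle slot gives $\mathbf Y=\mathbf Z$, with law $\mathbb P_0$. An active slot gives $\mathbf Y=\mu\mathbf u_m+\mathbf Z$ for a uniform message $m$, with law $\mathbb P_{\rm a}$.

The receiver declares a packet on a set $A$ and then outputs a message. Its error rates are
$$P_{\rm FA}=\mathbb P_0(A),\qquad P_{\rm MD}=\mathbb P_{\rm a}(A^c),\qquad P_{\rm IE}=\mathbb P_{\rm a}(\text{miss or wrong message}).$$
Fix targets $\epsilon_{\rm FA},\epsilon_{\rm MD},\epsilon_{\rm IE}\in(0,1)$. Let $M^*$ be the largest code size that meets all three, and let $M^*_{\rm syn}$ be the largest that meets the last one alone. The price of detection is
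$$\Delta_n=\ln M^*_{\rm syn}-\ln M^*\ge0 .$$

All limits are taken along a sequence of pairs $(n,\sigma)$ with
$$\mu^2=\frac n{\sigma^2}\to\infty,\qquad \frac{n}{2\sigma^4}\to\rho^2\in[0,\infty).\tag{1}$$
These conditions imply $\sigma\to\infty$. The first is necessary for the code size to grow. If instead of the second we had $n/\sigma^4\to\infty$, the received energy alone would meet any fixed detection targets. We abbreviate
$$\epsilon=\epsilon_{\rm IE},\qquad q=Q^{-1}(\epsilon),\qquad \delta=\epsilon_{\rm MD}/\epsilon_{\rm IE}.$$

### B. Detection Rules

For a code with $M\ge2$, put $t=Q^{-1}(1/M)$ and $\kappa=e^{\mu t-\mu^2/2}/M$, and define
$$X_m=e^{\mu(\mathbf u_m^{\rm T}\mathbf y-t)},\qquad T=\max_mX_m,\qquad S=\frac\kappa\epsilon\sum_mX_m .$$
The likelihood ratio of message $m$ against noise is $M\kappa X_m$. Hence
$$P_{\rm MD}=\epsilon\,\mathbb E_0[S;A^c],\qquad 1-P_{\rm IE}\le\kappa\,\mathbb E_0[T;A],\tag{2}$$
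with equality for maximum likelihood (ML) decoding.

The optimal rule [4] thresholds a linear combination of $S$ and $T$. DAD uses $A=\{T>\lambda\}$. For a code with an all-one preamble of length $n_{\rm p}$, HyPED [1] uses $A=\{H>\theta\}$, where
$$\ln H=\sum_{i\le n_{\rm p}}\frac{y_i}\sigma+\sum_{i>n_{\rm p}}\ln\cosh\frac{y_i}\sigma-\frac n{2\sigma^2}.\tag{3}$$

### C. The Meta-Converse and the Deficit of a Code

For $x>0$, let $t_x=t+\mu^{-1}\ln x$ and $\nu(x)=\sum_m\mathbb P_0(X_m>x)=MQ(t_x)$. A change of measure gives
$$\kappa\sum_m\mathbb E_0(X_m-K)^+=Q(t_K-\mu)-\kappa K\nu(K).\tag{4}$$
Since $T\le1+\sum_m(X_m-1)^+$ and $\nu(1)=1$, we recover the meta-converse in the form used in [8]:
$$1-P_{\rm IE}\le Q(t-\mu).\tag{5}$$
Thus $P_{\rm IE}\le\epsilon$ implies $M\le M_0:=1/Q(\mu-q)$. We call $c_n=\ln(M_0/M)$ the *deficit* of the code.

Suppose that $c_n\to c<\infty$. From $\phi(s)/Q(s)\sim s$ we get
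$$t=\mu-q-\frac{c+o(1)}\mu,\qquad \mu\kappa\to\phi(q),\qquad \nu(x)\to\frac1x,\qquad-\nu'(x)\to\frac1{x^2},\tag{6}$$
locally uniformly in $x>0$. Define
$$R_n(K)=\mathbb E_0\Big[\sum_m(X_m-K)^+-(T-K)^+\Big]\ge0 .$$
Split $T=T\wedge K+(T-K)^+$ in (2), and expand (4) using (6). For each fixed $K$ this gives
$$\frac{\epsilon-P_{\rm IE}}\kappa\le c-\ln K-1+\mathbb E_0[T\wedge K;A]-R_n(K)+o(1).\tag{7}$$
Equality holds for ML decoding if $A\supseteq\{T>K\}$. The $o(1)$ term depends on the code only through $M$.

We also need the function
$$F_K(s)=\int_0^K(1-e^{-s/x})\,dx=K(1-e^{-s/K})+sE_1(s/K).\tag{8}$$
The quantity $s(\ln K+1)-F_K(s)$ is nondecreasing in $K$. It tends to $\gamma_{\rm E}s+s\ln s$, because $E_1(w)=-\gamma_{\rm E}-\ln w+o(1)$ as $w\to0$. By monotone convergence, a random variable $\xi\ge0$ with $\mathbb E\xi=1$ satisfies
$$\ln K+1-\mathbb EF_K(\xi)\ \uparrow\ \gamma_{\rm E}+\mathbb E[\xi\ln\xi]\qquad(K\to\infty).\tag{9}$$
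If $\mathbb E\xi<1$, the left side tends to $+\infty$.

## III. Bounds on the Price of Detection

### A. Converse Bound for All Codes and Receivers

Let $\lambda_0>0$ be the unique solution of $\mathbb E[1-e^{-\xi_\rho/\lambda_0}]=\epsilon_{\rm FA}$, and put
$$\delta_0=\mathbb E[\xi_\rho e^{-\xi_\rho/\lambda_0}]<1,\qquad \Delta_0=\mathbb E[\xi_\rho E_1(\xi_\rho/\lambda_0)].$$
For $\delta<1$, put
$$a=Q^{-1}(\epsilon_{\rm FA}),\qquad b=Q^{-1}(\delta),\qquad d=a+b,\qquad \eta_1=\ln\big(1+e^{d^2/2-d\omega}\big),$$
where $\omega$ solves
$$\omega+\frac{\phi(\omega)}{\Phi(\omega)}=\frac{1-\delta}{\phi(b)}.\tag{10}$$
The left side of (10) increases from $0$ to $\infty$, so $\omega$ is unique.

**Theorem 1.** *Assume (1). Every sequence of codes and receivers with $P_{\rm IE}\le\epsilon_{\rm IE}$ has the following properties.*

1. $\liminf c_n\ge\gamma_{\rm E}+\rho^2/2$.
2. *If also $P_{\rm FA}\le\epsilon_{\rm FA}$, then $\liminf c_n\ge\gamma_{\rm E}+\rho^2/2+\Delta_0$.*
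3. *If all three targets are met, $\delta<1$ and $d\ge0$, then $\liminf c_n\ge\gamma_{\rm E}+d^2/2-\eta_1$.*

*The same holds for real codewords of squared norm $n$.*

*Proof.* We only use that the $\mathbf u_m$ are unit vectors. We may pass to a subsequence on which $c_n$ tends to its limit inferior $c$, and assume $c<\infty$.

Let $W_n=(\|\mathbf Y\|^2-n)/\sqrt{2n}$. Under $\mathbb P_0$, the variables $S$ and $T$ are tight, since $\mathbb E_0S=1/\epsilon$ and $\mathbb P_0(T>x)\le\nu(x)$. Along a further subsequence,
$$(S,T,W_n,\mathbf 1_A)\to(\xi,\tau,W,J)$$
in law under $\mathbb P_0$, where $W$ is standard normal.

*Step 1: The received energy.* Under $\mathbb P_{\rm a}$, let $G=\mathbf u_m^{\rm T}\mathbf Y\sim\mathcal N(\mu,1)$. Then $\|\mathbf Y\|^2-G^2$ is a $\chi^2_{n-1}$ variable independent of $G$, and $G^2/\sqrt{2n}\to\rho$ in probability. For bounded continuous $f\ge0$,
$$\epsilon\,\mathbb E_0[Sf(W_n);T<K]\le\mathbb E_{\rm a}[f(W_n);G<t_K]\to\epsilon\,\mathbb Ef(N+\rho).$$
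Apply Fatou's lemma and let $K\to\infty$. This gives $\mathbb E[\xi\mid W]\le e^{\rho W-\rho^2/2}$. With Jensen's inequality, we conclude that
$$\mathbb E\xi\le1,\qquad \mathbb Ee^{-\xi/x}\ge\mathbb Ee^{-\xi_\rho/x}\quad(x>0).\tag{11}$$

*Step 2: Moving along one codeword.* Delete the $m$th term from $S$ and from $T$. Let $S_m(g)$ and $T_m(g)$ be the results, evaluated at
$$\mathbf Y_m(g)=\mathbf Z+(g-\mathbf u_m^{\rm T}\mathbf Z)\,\mathbf u_m .$$
Both are nonnegative convex functions of $g$. Take $m$ uniform and independent of $\mathbf Z$. Let $f:[0,\infty)\to[0,1]$ be nonincreasing and Lipschitz, with bounded support. We claim that for $x,x'>0$,
$$\limsup\,\mathbb E[f(S_m(t_x));T_m(t_x)\le x']\le\mathbb E[\xi f(\xi);\tau\le x'].\tag{12}$$

Draw $G\sim\mathcal N(\mu,1)$ independently of $(m,\mathbf Z)$, so that $\mathbf Y=\mathbf Y_m(G)$ has law $\mathbb P_{\rm a}$. The event $B=\{\mu/2\le G\le t-\mu^{-1/2}\}$ has probability tending to $\epsilon$. Put $g_0=\mathbf u_m^{\rm T}\mathbf Z$, and note that $\mathbf Y_m(g_0)=\mathbf Z$. On $B$, outside an event of vanishing probability,
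$$G=(1-\alpha)t_x+\alpha g_0,\qquad \alpha=\frac{t_x-G}{t_x-g_0}\in[0,1].$$
Here $\alpha\to0$ in probability. By convexity,
$$S_m(G)\le S_m(t_x)+\alpha S(\mathbf Z),\qquad T_m(G)\le T_m(t_x)+\alpha T(\mathbf Z).$$
The variables $S(\mathbf Z)$ and $T(\mathbf Z)$ are tight, and $X_m(\mathbf Y)\le e^{-\sqrt\mu}$ on $B$. So on $B$, the values $S(\mathbf Y)$ and $T(\mathbf Y)$ exceed $S_m(t_x)$ and $T_m(t_x)$ by at most terms that vanish in probability. Since $B$ is independent of $(m,\mathbf Z)$, every $\zeta>0$ satisfies
$$\begin{aligned}\mathbb P(B)\,\mathbb E[f(S_m(t_x));T_m(t_x)\le x']&\le\mathbb E_{\rm a}[f(S);T\le x'+\zeta]+o(1)\\&=\epsilon\,\mathbb E_0[Sf(S);T\le x'+\zeta]+o(1).\end{aligned}$$
The last integrand is bounded and upper semicontinuous. Letting $n\to\infty$ and then $\zeta\to0$ proves (12).

*Step 3: The largest correlation.* We show that
$$\mathbb P(\tau\le x)\ge\mathbb Ee^{-\xi/x}\qquad(x>0).\tag{13}$$
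Let $0<x_1<x_2$. If $x_1<T\le x_2$, then some $X_m$ lies in $(x_1,x_2]$ and all the others are at most $x_2$. Take a union bound over $m$, condition on $X_m$, and use that $f$ is nonincreasing:
$$\mathbb E_0[f(S);x_1<T\le x_2]\le\int_{x_1}^{x_2}\mathbb E[f(S_m(t_x));T_m(t_x)\le x_2]\,(-\nu'(x))\,dx .$$
Also $\mathbb P_0(x_1<T\le x_2)\le\nu(x_1)-\nu(x_2)$, so $\tau$ has no atom in $(0,\infty)$. Put $h=1/x_1-1/x_2$. By (6), (12) and the reverse Fatou lemma,
$$\mathbb E[f(\xi);\tau\le x_1]\ge\mathbb E[(1-h\xi)f(\xi);\tau\le x_2].$$

Now fix $x$ and an integer $j\ge2$, and let $h=1/(jx)$. For $i=1,\dots,j-1$, apply the last inequality with $f(s)=((1-hs)^+)^i$ and $1/x_2=(j-i)h$. Chaining these inequalities gives
$$\mathbb P(\tau\le x)\ge\mathbb E\big[(1-h\xi)^+;\tau\le x\big]\ge\mathbb E\big[((1-h\xi)^+)^j;\tau\le jx\big].$$
Letting $j\to\infty$ proves (13).

*Step 4: Parts 1 and 2.* By (7), $c\ge\ln K+1-\mathbb E[(\tau\wedge K)J]$. For $0\le\lambda\le K$ we have $(\tau\wedge K)J\le\lambda J+(\tau\wedge K-\lambda)^+$. Therefore
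$$c\ge\ln K+1-\lambda\,\mathbb EJ-\int_\lambda^K\mathbb P(\tau>x)\,dx .\tag{14}$$
Insert (13) and (11), and let $K\to\infty$ using (9):
$$c\ge\gamma_{\rm E}+\rho^2/2+\mathbb EF_\lambda(\xi_\rho)-\lambda\,\mathbb EJ .$$
Taking $\lambda=0$ proves part 1. Taking $\lambda=\lambda_0$, with (8) and $\mathbb EJ\le\epsilon_{\rm FA}$, proves part 2.

We can also insert only (13) into (14), with $\lambda=0$. Since $c$ is finite, (9) then yields
$$\mathbb E\xi=1,\qquad c\ge\gamma_{\rm E}+\mathbb E[\xi\ln\xi].\tag{15}$$

*Step 5: A convexity property of $\xi$.* Ehrhard's inequality [9] states that, for nonempty convex sets $B_0,B_1\subset\mathbb R^n$ and $\alpha\in[0,1]$,
$$\Phi^{-1}\big(\mathbb P_0((1-\alpha)B_0+\alpha B_1)\big)\ge(1-\alpha)\Phi^{-1}(\mathbb P_0(B_0))+\alpha\,\Phi^{-1}(\mathbb P_0(B_1)).$$
Let $s_n(z)$ be the $\Phi(z)$-quantile of $S$ under $\mathbb P_0$. The function $\ln S$ is convex on $\mathbb R^n$. Applying the inequality to $B_i=\{S\le s_n(z_i)\}$ therefore shows that $\ln s_n$ is convex.

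Let $s(z)$ be the $\Phi(z)$-quantile of $\xi$, so that $s(N)$ has the law of $\xi$. Define
$$r(w)=s(w+d)\,e^{-dw-d^2/2}.$$
Outside a countable set, $r$ is the finite limit of the convex functions $s_n(w+d)e^{-dw-d^2/2}$. It therefore agrees almost everywhere with a finite convex function [10, Thm. 10.8], which we also call $r$.

By (2) and Fatou's lemma, $\mathbb E[\xi(1-J)]\le\delta$. Since $\mathbb EJ\le Q(a)$ and $s$ is nondecreasing, the Neyman–Pearson lemma gives $\mathbb E[s(N);N<a]\le\delta$. Write $r$ for $r(N)$, and use $r(w)\phi(w)=s(w+d)\phi(w+d)$:
$$\mathbb Er=1,\qquad\mathbb E[r;N\ge-b]\ge1-\delta,\qquad \mathbb E[\xi\ln\xi]=\frac{d^2}2+\mathbb E[r\ln r]+d\,\mathbb E[Nr].\tag{16}$$
The terms are finite by (15) and the inequality $|z|s\le s\ln s+e^{|z|}$.

*Step 6: Part 3.* Let $\beta=\Phi(\omega)/\phi(b)$ and
$$\psi(w)=(w+\omega)^+-\beta\,\mathbf 1\{w\ge-b\}.$$
By (10), $\mathbb E(N+\omega)^+=\omega\Phi(\omega)+\phi(\omega)=\beta(1-\delta)$, so $\mathbb E\psi(N)=0$. Moreover, $\mathbb E[N\psi(N)]=\Phi(\omega)-\beta\phi(b)=0$.

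The function $\psi$ is nonnegative to the left of $-b$, and it is nondecreasing and unbounded to the right. As its mean is zero, it is nonpositive on some interval $[-b,w_1]$ with $w_1>-b$ and nonnegative elsewhere. Let $l$ be the affine function that agrees with $r$ at $-b$ and $w_1$. Convexity gives $\psi\cdot(r-l)\ge0$ everywhere, and hence $\mathbb E[\psi(N)r]\ge0$. With (16),
$$\mathbb E[(N+\omega)^+r]\ge\beta(1-\delta)=\mathbb E(N+\omega)^+\ge\omega .$$
It follows that $\mathbb E[Nr]\ge-\mathbb E[(N+\omega)^-r]$. Finally, we use the variational inequality $\mathbb E[r\ln r]-\mathbb E[rV]\ge-\ln\mathbb Ee^V$ with $V=d(N+\omega)^-$:
$$\mathbb E[r\ln r]+d\,\mathbb E[Nr]\ge-\ln\big(1+\mathbb Ee^{-d(N+\omega)}\big)=-\eta_1 .$$
Together with (15) and (16), this proves part 3. ∎

Inequality (15) quantifies the conflict in code design described in [1]. The term $\mathbb E[\xi\ln\xi]$ measures how visible a packet remains when it cannot be decoded, and each nat of this visibility costs one nat of $\ln M$. A related inequality for fixed channels, with an $O(\sqrt n)$ remainder, appears in [11].

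Conditioning on the maximal coordinate in Step 3 is classical [12] and is also used in [7]. The weaker bound $\mathbb P(\tau\le x)\ge e^{-1/x}$ follows from [7], and so do parts 1 and 2 for $\rho=0$. The cases $\rho>0$ and part 3 need the dependence on $\xi$ in (13). The application of Ehrhard's inequality to the distribution of a convex function is standard; see, for example, [13].

### B. Achievability Bound for Combined Detection

We declare a packet if either DAD or HyPED does:
$$A=\{T>\lambda\}\cup\{H>\theta\}.\tag{17}$$
For $\theta=\infty$ this is DAD.

**Theorem 2.** *Assume (1). Let $D\ge\rho$, $\lambda>0$ and $\theta\in(0,\infty]$, with $\theta=\infty$ if $D=0$. Suppose that*
$$1-\mathbb E[e^{-\xi_D/\lambda};\xi_D\le\theta]<\epsilon_{\rm FA},\qquad \mathbb E[\xi_De^{-\xi_D/\lambda};\xi_D\le\theta]<\delta,\tag{18}$$
*and let*
$$c>\bar c:=\gamma_{\rm E}+D^2/2+\mathbb E[\xi_DE_1(\xi_D/\lambda);\xi_D\le\theta].$$
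*Then for all large $n$, some binary code of size $\lfloor e^{-c}M_0\rfloor$ with preamble length $n_{\rm p}=\lfloor\sigma^2(D^2-\rho^2)\rfloor$ meets all three targets under rule (17) and ML decoding. For synchronous transmission, every $c>\gamma_{\rm E}+\rho^2/2$ is achievable.*

*Proof.* Draw the payload symbols of all codewords independently and uniformly. Note that $n_{\rm p}/n=O(\mu^{-2})$.

*Step 1: The HyPED statistic.* Under $\mathbb P_0$, the preamble contributes $\mathcal N(-p/2,p)$ to $\ln H$, where $p=n_{\rm p}/\sigma^2\to D^2-\rho^2$. Since $\ln\cosh v=v^2/2-v^4/12+O(v^6)$, the payload contributes
$$\sum_{i>n_{\rm p}}\frac{Y_i^2-1}{2\sigma^2}-\sum_{i>n_{\rm p}}\frac{Y_i^4}{12\sigma^4}$$
plus a term of mean absolute value $O(n/\sigma^6)\to0$. This converges in law to $\mathcal N(-\rho^2/2,\rho^2)$. Thus $H\to\xi_D$ in law. As $\mathbb E_0H=1=\mathbb E\xi_D$, the sequence $H$ is uniformly integrable.

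*Step 2: One random codeword.* Fix $\mathbf y$. Let $\mathbf U$ be a normalized random codeword and $X=e^{\mu(\mathbf U^{\rm T}\mathbf y-t)}$. Reweight the law of $\mathbf U$ by $M\kappa X/H(\mathbf y)$, which has mean one, and call the result $\tilde{\mathbb P}_{\mathbf y}$. Under this law, $\mathbf U^{\rm T}\mathbf y$ is a sum of independent terms. Its mean and variance are
$$\bar g=\frac1{\sqrt n}\Big(\sum_{i\le n_{\rm p}}y_i+\sum_{i>n_{\rm p}}y_i\tanh\frac{y_i}\sigma\Big),\qquad v=\frac1n\sum_{i>n_{\rm p}}\frac{y_i^2}{\cosh^2(y_i/\sigma)} .$$
Under $\mathbb P_0$, $\bar g$ has mean $\mu+O(1/\mu+1/\sigma)$ and variance $O(\mu^{-2}+\sigma^{-2})$, while $v\to1$ in probability.

Let $\mathcal G=\{v\ge\frac12,\ \sum_i|y_i|^3\le2n\}$. The $|Y_i|$ are i.i.d. under both $\mathbb P_0$ and $\mathbb P_{\rm a}$, so Chebyshev's inequality shows that $\mathcal G^c$ has probability $O(1/n)$ under both. On $\mathcal G$, the Berry–Esseen theorem puts the reweighted distribution function of $\mathbf U^{\rm T}\mathbf y$ within $C/\sqrt n$ of that of $\mathcal N(\bar g,v)$, whose density we call $\phi_{\bar g,v}$.

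The function $g\mapsto e^{-\mu(g-t)}\mathbf 1\{g>t_x\}$ has total variation $2/x$. Hence, on $\mathcal G$ and uniformly in $x>0$,
$$M\,\mathbb P(X>x)=\frac H\kappa\,\tilde{\mathbb E}_{\mathbf y}[X^{-1};X>x]=\frac H{\kappa\mu x}\Big(\int_0^\infty e^{-w}\phi_{\bar g,v}(t_x+w/\mu)\,dw+O(1/\sigma)\Big).$$
By (6), it follows that
$$M\,\mathbb P(X\ge x)\le CH/x\qquad\text{on }\mathcal G,\text{ for all }x>0.\tag{19}$$
For fixed $x$ we also obtain, in $\mathbb P_0$-probability,
$$M\,\mathbb P(X>x)-H/x\to0,\qquad\tilde{\mathbb P}_{\mathbf Y}(X\le x)\to\epsilon .\tag{20}$$

*Step 3: The detection errors.* Given $\mathbf y$, the event $T\le x$ has probability $(1-\mathbb P(X>x))^M$. Let $f$ be bounded and almost surely continuous at $\xi_D$. By (20),
$$\mathbb E_0[f(H);T\le x]\to\mathbb E[f(\xi_D)e^{-\xi_D/x}]\tag{21}$$
on average over the code. Replacing one codeword changes the left side by at most $2\|f\|_\infty\nu(x)/M$. By the Efron–Stein inequality, its variance over the code is $O(1/M)$. So (21) holds in mean over the code, and by uniform integrability it extends to $f(s)=s\mathbf 1\{s\le\theta\}$. In particular, $P_{\rm FA}$ converges to the first expression in (18).

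On $A^c$, $S$ equals $S'=\frac\kappa\epsilon\sum_mX_m\mathbf 1\{X_m\le\lambda\}$. Given $\mathbf y$, this sum has mean $H\,\tilde{\mathbb P}_{\mathbf y}(X\le\lambda)/\epsilon$ and variance at most $\kappa\lambda H/\epsilon^2$. By (20) and uniform integrability, $\mathbb E_0|S'-H|\to0$ in mean over the code. By (2) and (21), $P_{\rm MD}/\epsilon$ converges to the second expression in (18).

Next, for $K\ge\lambda$,
$$\mathbb E_0[T\wedge K;A]=\int_0^K\mathbb P_0(T>x)\,dx-\int_0^\lambda\mathbb P_0(x<T\le\lambda,\,H\le\theta)\,dx .$$
By (21) and (8), again in mean over the code,
$$\mathbb E_0[T\wedge K;A]\to\mathbb EF_K(\xi_D)-\mathbb E[\xi_DE_1(\xi_D/\lambda);\xi_D\le\theta].\tag{22}$$

*Step 4: The remainder $R_n(K)$.* Let $K\ge2$. A change of measure gives
$$R_n(K)\le\kappa^{-1}\,\mathbb P_{\rm a}\big(X_m>K,\ X_j\ge X_m\text{ for some }j\ne m\big).$$
Let $G=\mathbf u_m^{\rm T}\mathbf Y$. The events $\mathcal G^c$ and $\{G>2\mu\}$ have probability $o(\kappa)$. On $\mathcal G$, given $\mathbf u_m$ and $\mathbf Y$, inequality (19) bounds the probability of a competing codeword by $1\wedge(CH/X_m)$.

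Since $\ln\cosh v\le v^2/2$,
$$\ln H\le\frac1\sigma\sum_{i\le n_{\rm p}}Y_i+\frac{\|\mathbf Y\|^2-n}{2\sigma^2}.$$
Condition on $\mathbf u_m$ and on $G=t_x\in[0,2\mu]$. The first term on the right is Gaussian, with mean in $[0,2p]$ and variance at most $p$. The second has the law of $(t_x^2+\chi^2_{n-1}-n)/(2\sigma^2)$. By (1), both have uniformly bounded second moments. Markov's inequality then gives, for $x\ge2$,
$$\mathbb E\big[1\wedge(CH/x)\,\big|\,G=t_x\big]\le\frac C{\sqrt x}+\mathbb P\big(\ln H>\tfrac12\ln x\,\big|\,G=t_x\big)\le\frac C{\ln^2x}.$$
Under $\mathbb P_{\rm a}$, the density of $X_m$ is at most $1/(\mu x)$. Integrating over $x>K$ shows that the code average of $R_n(K)$ is at most $C/\ln K+o(1)$, with $C$ independent of $K$.

*Step 5: Choosing the code.* Put $\zeta=(c-\bar c)/3$. Fix $K\ge\max(\lambda,2)$ so large that $R_n(K)\le\zeta$ with probability at least $1/2$ for all large $n$. Relation (7) holds with equality. By (9), (22) and Step 3, some code therefore meets both detection targets and satisfies
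$$P_{\rm IE}\le\epsilon-\zeta\kappa .\tag{23}$$
For synchronous transmission, take $D=\rho$ and $A=\mathbb R^n$. The last terms of (22) and of $\bar c$ are then absent. ∎

The ratio $\delta$ appears for a simple reason. With probability about $1-\epsilon_{\rm IE}$, the transmitted codeword stands far above all others, and the decoder reveals the packet. The preamble and the energy are needed only in the remaining slots, where they may fail with probability $\epsilon_{\rm MD}/\epsilon_{\rm IE}$.

### C. The Price of Optimal Detection

For $\delta\le1/2$, let $a'=Q^{-1}((1-\delta)\epsilon_{\rm FA})$ and $d'=a'+b$, and put
$$\eta_2=\frac{d'^2-d^2}2+\delta\ln\Big(1+\frac{e^{(b^2-a'^2)/2}}{\epsilon_{\rm FA}}\Big)+d'\big(\phi(b)-b\delta\big).$$

**Theorem 3.** *Assume (1). Then $\ln M^*_{\rm syn}=\ln M_0-\gamma_{\rm E}-\rho^2/2+o(1)$, and the following hold.*

1. *For all targets, DAD with a suitable preamble has a bounded price.*
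2. *If $\delta>\delta_0$, then $\Delta_n\to\Delta_0$, and DAD without a preamble attains this limit.*
3. *If $\delta\le1/2$ and $\epsilon_{\rm FA}\le1/2$, then*
$$\tfrac12[d^2-\rho^2]^+-\eta_1\le\liminf\Delta_n\le\limsup\Delta_n\le\tfrac12[d^2-\rho^2]^++\eta_2 .$$

*Proof.* The expansion of $\ln M^*_{\rm syn}$ follows from Theorems 1 and 2. The lower bounds then follow from Theorem 1 and $\Delta_n\ge0$. It remains to choose the parameters in Theorem 2.

For part 1, take $\theta=\infty$ and $\lambda=1$. Since $\xi_D\to0$ in probability as $D\to\infty$, condition (18) holds for large $D$.

For part 2, take $D=\rho$ and $\theta=\infty$, and let $\lambda$ decrease to $\lambda_0$.

For part 3, take $D=\max(d',\rho)$, $\lambda=1/\epsilon_{\rm FA}$ and $\theta=e^{Da'-D^2/2}$. Then $\{\xi_D\le\theta\}=\{N\le a'\}$, and $\mathbb E[\xi_D;N\le a']=Q(D-a')\le\delta$. This gives the second condition in (18). The left side of the first is less than $Q(a')+\delta/\lambda=\epsilon_{\rm FA}$.

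To bound the last term of $\bar c$, use $sE_1(s/\lambda)\le s\ln(1+\lambda/s)$. This upper bound increases in $s$. On $\{N\le a'\}$ we have $\xi_D\le\xi_{d'}\le\theta':=e^{(a'^2-b^2)/2}$, because $a'\le d'\le D$. The term is therefore at most
$$\mathbb E\Big[\xi_{d'}\Big(\ln\big(1+\tfrac\lambda{\theta'}\big)+\ln\tfrac{\theta'}{\xi_{d'}}\Big);N\le a'\Big]=\delta\ln\big(1+\tfrac\lambda{\theta'}\big)+d'\big(\phi(b)-b\delta\big).$$
Finally, $D^2-\rho^2\le[d^2-\rho^2]^++d'^2-d^2$. ∎

A few remarks on Theorem 3:

- The remainders $\eta_1$ and $\eta_2$ do not depend on $\rho$. For fixed $\epsilon_{\rm FA}$ and $\delta\to0$, we have $\eta_2=O(\delta\ln(1/\delta))$. Also $\eta_1\to0$, because $\omega\sim1/\phi(b)$ grows much faster than $d$.
- Both $\delta_0$ and $\Delta_0$ are at most $\lambda_0$, which tends to zero as $\rho\to\infty$. For any targets, part 2 therefore gives the exact limit for all sufficiently large $\rho$. It does so for every $\rho$ when $\epsilon_{\rm MD}\ge\epsilon_{\rm IE}$.
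- The DAD bound of [1] certifies at most $\epsilon_{\rm FA}/Q(\mu-Q^{-1}(\epsilon_{\rm MD}))$ codewords. For $\delta<1$, its price is at least $(1+o(1))\,\mu\,(Q^{-1}(\epsilon_{\rm MD})-q)$. By part 1, all but a bounded part of this loss can be avoided with the same detection rule.

### D. The Price of Preamble-Energy Detection

Let $M^*_{\rm H}$ be the largest size of a binary code that meets the targets with the HyPED rule. The preamble length, payload codebook, threshold and decoder are all free.

**Theorem 4.** *Under (1),*
$$\ln M^*_{\rm syn}-\ln M^*_{\rm H}=\big(\tfrac12+o(1)\big)\ln(n/\sigma^2).$$

*Proof.* By Theorem 3, it suffices to show that the smallest deficit is $(1+o(1))\ln\mu$. Put $p=n_{\rm p}/\sigma^2$ and $\mu'=\sqrt{\mu^2-p}$. Let $\mathbf V$ consist of the preamble outputs and the magnitudes of the payload outputs. For every codebook, $H$ is the likelihood ratio of $\mathbf V$.

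*Achievability.* Take $n_{\rm p}=\lceil\sigma^2(Q^{-1}(\epsilon_{\rm FA})+Q^{-1}(1/\mu))^2\rceil$, so that $p\sim2\ln\mu$. At false alarm rate $\epsilon_{\rm FA}$, the preamble alone achieves $P_{\rm MD}\le1/\mu$. By the Neyman–Pearson lemma, so does HyPED.

The payload length still satisfies (1). By (23), with a large constant $c$, there is a payload code of size $\lfloor e^{-c}/Q(\mu'-q)\rfloor$ and error rate at most $\epsilon-1/\mu$. All targets are met for large $n$, and the deficit is $c+(1+o(1))p/2\sim\ln\mu$.

*Converse.* We may assume ML decoding and restrict to a subsequence with $c_n\le\ln\mu$. Since $\phi(s)/Q(s)\ge s^+$, we then have $t=\mu-q-o(1)$ and $c_n\ge t(\mu-q-t)$.

Let $\pi$ be the probability that the packet is missed although the ML estimate is correct. Applying (5) to the payload gives $1-\epsilon+\pi\le Q(t-\mu')$. As $Q$ is decreasing and 1-Lipschitz, $\mu'-q-t\ge\pi$. With $\mu-\mu'\ge p/(2\mu)$, we get
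$$c_n\ge(1-o(1))\,(p/2+\mu\pi).\tag{24}$$
In particular, $p=O(\ln\mu)$ and $\mu\pi=O(\ln\mu)$.

Suppose that $p$ converges along a subsequence. Then Step 1 in the proof of Theorem 2 applies. So does the second limit in (20), which only needs $t-\mu\to-q$. Under $\mathbb P_{\rm a}$ and given $\mathbf V$, the correlation $\mathbf u_m^{\rm T}\mathbf Y$ has exactly the reweighted law of Step 2 there, for every codebook. Correct decoding with $X_m\le1$ has probability at most $\kappa\to0$. Hence
$$1-P_{\rm IE}\le\kappa+\mathbb E_0\big[H\,\tilde{\mathbb P}_{\mathbf Y}(X>1);A\big]=(1-\epsilon)\big(1-\mathbb E_0[H;A^c]\big)+o(1).$$
The term $\mathbb E_0[H;A^c]$ stays bounded away from zero, since $\ln H$ is tight and $\mathbb P_0(A^c)\ge1-\epsilon_{\rm FA}$. This contradicts $P_{\rm IE}\le\epsilon$, so $p\to\infty$.

Write $\ln H=\ell_{\rm p}+\ell_{\rm c}$ for the preamble and payload log-likelihood ratios. The preamble part has law $\mathcal N(-p/2,p)$ under $\mathbb P_0$ and $\mathcal N(p/2,p)$ under $\mathbb P_{\rm a}$. It is independent of the payload outputs and the message. By Step 1 in the proof of Theorem 2, $\ell_{\rm c}$ is tight under $\mathbb P_0$ and $e^{\ell_{\rm c}}$ is uniformly integrable, so $\ell_{\rm c}$ is also tight under $\mathbb P_{\rm a}$.

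Choose $C$ with $\mathbb P_0(\ell_{\rm c}\ge-C)\ge\sqrt{\epsilon_{\rm FA}}$ and $\mathbb P_{\rm a}(\ell_{\rm c}>C)\le(1-\epsilon)/2$. The false alarm target gives $\mathbb P_0(\ell_{\rm p}>\ln\theta+C)\le\sqrt{\epsilon_{\rm FA}}$, and thus $\ln\theta\ge-p/2-O(\sqrt p)$. Consequently,
$$\pi\ge\frac{1-\epsilon}2\,\mathbb P_{\rm a}(\ell_{\rm p}\le\ln\theta-C)\ge\frac{1-\epsilon}2\,Q\big(\sqrt p+O(1)\big)=e^{-(1+o(1))p/2}.$$
Since $\mu\pi=O(\ln\mu)$, this forces $p/2\ge(1-o(1))\ln\mu$. The claim follows from (24). ∎

## IV. Numerical Results

Table I evaluates Theorem 3 for $\epsilon_{\rm FA}=10^{-4}$ and $\epsilon_{\rm IE}=10^{-3}$. The second row has the targets used in [1]. In the last three rows, both bounds decrease by $\rho^2/2$ for $0<\rho\le d$.

**Table I.** Asymptotic price of detection in nats for $\rho=0$, rounded outward.

| $\epsilon_{\rm MD}$ | $\delta$ | Lower bound | Upper bound |
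|---|---|---|---|
| $\ge10^{-3}$ | $\ge1$ | 8.63 | 8.64 |
| $10^{-4}$ | $10^{-1}$ | 12.50 | 13.19 |
| $10^{-5}$ | $10^{-2}$ | 18.27 | 18.36 |
| $10^{-6}$ | $10^{-3}$ | 23.18 | 23.20 |

The first row is the exact limit $E_1(-\ln(1-\epsilon_{\rm FA}))\approx8.633$. No converse that ignores $\epsilon_{\rm MD}$ can exceed this value in any row. This applies to the simplex theorem [7], and to the converse of [6] once its missed detection condition is dropped.

For the targets of [1], we have $d\approx5.001$, $\eta_1\approx2\cdot10^{-6}$ and $\eta_2\approx0.678<\ln2$. The optimal $\log_2M$ is thus determined asymptotically to within one bit for every $\rho$. At $\rho=0$, detection costs between 18.03 and 19.02 bits. The construction uses a preamble of at most $25.3\,\sigma^2$ symbols, whereas a preamble that meets both detection targets by itself needs $55.3\,\sigma^2$.

These numbers are limits under (1). They are not guarantees at a particular blocklength, and they do not replace the finite-length curves of [1] at $-3$ dB.

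## V. Conclusion and Outlook

For fixed targets in the low-SNR regime (1), optimal JDD loses a bounded number of bits against synchronous transmission. The missed detection target enters our bounds only through $\epsilon_{\rm MD}/\epsilon_{\rm IE}$. DAD with a preamble also has a bounded price, while HyPED loses $(\frac12+o(1))\ln(n/\sigma^2)$ nats.

Three questions remain open: the exact limit for $\delta\le\delta_0$, the best constant for DAD alone in that range, and a version of Theorem 1 that is numerically sharp at short blocklengths.
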